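# Unions of k Tree Pattern Languages Take Time $k^{\Theta(kn)}$ to Fit for Large k, Assuming ETH

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the time needed to decide whether labeled trees of size at most $n$ are consistent with a union of $k$ tree pattern languages, when $k$ is a large constant and the alphabet has a constant symbol and maximum arity $r\ge2$. Under the Strong Exponential Time Hypothesis, the optimal time is $k^{(\alpha+o(1))kn}$ up to a polynomial factor, where $\alpha=(r-1)/(2r)$ and $o(1)$ vanishes as $k$ grows. For regular patterns it is $2^{(\beta+o(1))kn}$ for an explicit $\beta$, with $2^\beta=1.5028\ldots$ when $r=2$. The upper bounds are unconditional. Under the Exponential Time Hypothesis (ETH) alone, the lower bounds hold up to a constant factor in the exponent.

## 1 Preliminary

Logarithms are binary, and $[k]=\{1,\dots,k\}$. We fix a finite ranked alphabet $\Sigma$ of maximum arity $r\ge2$, containing a constant $\mathbf a$ and a symbol $\mathbf f$ of arity $r$. A *tree pattern* is a term built from $\Sigma$ and variables, and its *size* is its number of nodes. It is *regular* if no variable is repeated, and it is a *tree* if it has no variables. A pattern $p$ *matches* the trees obtained from it by substitution, which form its language $L(p)$. For a set $Q$ of patterns, $L(Q)$ is the union of their languages.

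The class $\mathcal{TPL}^k$ consists of the languages $L(Q)$ with $|Q|\le k$, and $\mathcal{TPL}^k_{reg}$ is defined likewise with regular patterns. We write $\mathcal C^k$ for either class, and speak of the *general case* and the *regular case*.

> **CONSISTENCY($\mathcal C^k$)**
> **Instance:** Finite sets $Pos$ and $Neg$ of trees, each tree of size at most $n$.
> **Question:** Does some language in $\mathcal C^k$ include $Pos$ and avoid $Neg$?

Starting from the result of Pitt and Valiant [14] on $k$-term DNF, Arimura proved the following, using symbols whose arity grows with the instance. See also Ishizaka *et al.* [11] for $k=2$.

**Theorem 1 (Arimura [2])** *Consistency is NP-complete for both $\mathcal{TPL}^k$ and $\mathcal{TPL}^k_{reg}$ whenever $k\ge2$.*

Theorem 1 does not show how the difficulty grows with $k$. The instances of [14] have one positive example per Boolean variable, so dynamic programming over subsets of $Pos$ solves them in time $2^{O(n)}$, with an exponent independent of $k$. Nor does the theorem separate the two classes, since its proof arranges that repeated variables are of no use.

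Later work extended the hardness for DNF to hypotheses with any constant number of terms [1, 12]. On the positive side, $\mathcal{TPL}^k$ is efficiently learnable with equivalence and membership queries under a condition on the alphabet [3], and with hypotheses outside the class [8]. We know of no earlier lower bound for the consistency problem whose exponent grows with $k$.

We use the following standard assumptions [9, 10], where $N$ is the number of variables.

- **ETH:** For some $\delta>0$, 3-SAT cannot be solved in time $O(2^{\delta N})$.
- **SETH:** There is no $\gamma>0$ such that $c$-SAT can be solved in time $O(2^{(1-\gamma)N})$ for every $c$.

Let $n_0=0$, $G_0=1$, $n_{i+1}=rn_i+1$ and $G_{i+1}=G_i^{\,r}+1$. Put

$$\alpha=\frac{r-1}{2r},\qquad \beta=\lim_{i\to\infty}\frac{\log G_i}{n_i},\qquad
\lambda(k)=\begin{cases}\alpha k\log k&\text{in the general case,}\\ \beta k&\text{in the regular case.}\end{cases}$$

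We show that, for large $k$, time $2^{(1+\varepsilon)\lambda(k)n}\,\mathrm{poly}$ suffices, and that under SETH time $2^{(1-\varepsilon)\lambda(k)n}\,\mathrm{poly}$ does not. Here poly denotes a polynomial in the input length, which may depend on $k$ and $\varepsilon$.

## 2 Consistent unions can be found by branching

Let $Y$ be the piecewise linear function through the points $(n_i,\log G_i)$, and let $\sigma(z)=\log(1+2^z)$. The function $\sigma$ is convex with $0<\sigma'<1$, and $Y(rn_i+1)=\sigma(rY(n_i))$. Hence the slopes of $Y$ are positive and decreasing. Since $Y(0)=0$, the ratio $Y(n)/n$ is nonincreasing, and so the limit $\beta$ exists. It is positive because $\log G_i\ge r^{i-1}$ for $i\ge1$.

Let $G(w)$ be the number of regular patterns matching a tree $w$, up to renaming. If the children of the root are $w_1,w_2,\dots$, then $G(w)=1+\prod_jG(w_j)$. In particular, the complete $r$-ary tree of size $n_i$ has $G(w)=G_i$. That balanced trees are extremal for such counts is known [13]. We prove the form we need.

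**Lemma 2** *Every tree $w$ of size $n$ satisfies $\log G(w)\le Y(n)$.*

**Proof.** Pad the list of children to length $r$ with empty trees, having size $0$ and $G=1$. Put $x=(n-1)/r$. Induction and the concavity of $Y$ give $\log G(w)\le\sigma(rY(x))$. On each interval $[n_i,n_{i+1}]$, the function $\sigma(rY(x))$ is convex, the function $Y(rx+1)$ is linear, and the two agree at the ends. Thus $\sigma(rY(x))\le Y(rx+1)=Y(n)$. □

**Theorem 3** *Let $M=3^{kn}k^{k(\alpha n+1)}$ in the general case and $M=2^{kY(n)}$ in the regular case. Given a set $S$ of trees of size at most $n$, one can list in time $M\cdot\mathrm{poly}$ at most $M$ languages of $\mathcal C^k$ that include $S$, such that every language of $\mathcal C^k$ including $S$ includes a listed one.*

**Proof.** In the regular case, repeat the following at most $k$ times. Take the first tree of $S$ not yet matched, and branch over the regular patterns matching it. List the results that cover $S$. By Lemma 2 there are at most $M$ branches. If $S\subseteq L(Q)$ and $|Q|\le k$, some branch covers $S$ using only members of $Q$.

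In the general case, the *frame* of a pattern is obtained by writing $\circ$ for each variable occurring once and $\bullet$ for each occurrence of a repeated variable. A tree *fits* a frame if it results from replacing these marks by arbitrary trees. A tree of size at most $n$ fits at most $3^n$ frames.

For a nonempty set $A$ of trees fitting a frame $\Gamma$, define a pattern $\Gamma[A]$ as follows. Each $\circ$ receives a variable of its own. Each $\bullet$ receives a variable, and two of them receive the same one exactly when every tree in $A$ has equal subtrees at the two positions.

If $q$ has frame $\Gamma$ and $A\subseteq L(q)$, then $\Gamma[A]$ partitions the $\bullet$-leaves at least as coarsely as $q$ does. Therefore
$$A\subseteq L(\Gamma[A])\subseteq L(q).$$
Adding to $A$ a tree of $L(q)\setminus L(\Gamma[A])$ strictly refines the partition. If $q$ matches a tree of size at most $n$, it has at most $2\alpha n+1$ leaves, and hence at most $\alpha n+1$ repeated variables. So a set $A\subseteq S$ grown from a singleton by such additions has at most $\alpha n+1$ members.

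The algorithm keeps sets $A_1,\dots,A_k$, initially empty, and a frame $\Gamma_j$ for each nonempty $A_j$. It takes the first $w\in S$ matched by no $\Gamma_j[A_j]$ and branches over an index $j$. If $A_j$ is empty, it also branches over a frame $\Gamma_j$ that $w$ fits. Otherwise $j$ is permitted only if $w$ fits $\Gamma_j$ and $|A_j|\le\alpha n$. It adds $w$ to $A_j$ and repeats, listing the current union once $S$ is covered.

A branch chooses at most $k(\alpha n+1)$ indices and $k$ frames, so there are at most $M$ branches. Suppose $S\subseteq L(\{q_1,\dots,q_k\})$. The branch that always chooses a $j$ with $w\in L(q_j)$, and takes $\Gamma_j$ to be the frame of $q_j$, lists a subset of this language. □

Testing the list for $S=Pos$ against $Neg$ gives the upper bound.

**Corollary 4** *For every $\varepsilon>0$ and all sufficiently large $k$, CONSISTENCY($\mathcal C^k$) can be solved in time $2^{(1+\varepsilon)\lambda(k)n}\,\mathrm{poly}$.*

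## 3 The exponent is optimal under SETH

Our reduction starts from sparse formulas.

**Theorem 5 (Impagliazzo, Paturi and Zane [10])** *For all $c$ and $\gamma>0$ there is a $C$ such that any $c$-CNF on $N$ variables can be rewritten, in time $2^{\gamma N}\mathrm{poly}$, as a disjunction of at most $2^{\gamma N}$ $c$-CNFs on the same variables, each with at most $CN$ clauses.*

The following is our main result.

**Theorem 6** *Let $\mathcal C^k$ be $\mathcal{TPL}^k$ or $\mathcal{TPL}^k_{reg}$.*

1. *Assume SETH. For every $\varepsilon>0$ and all sufficiently large $k$, CONSISTENCY($\mathcal C^k$) cannot be solved in time $2^{(1-\varepsilon)\lambda(k)n}\,\mathrm{poly}$.*
2. *Assume ETH. There is a $\gamma>0$ such that, for all sufficiently large $k$, it cannot be solved in time $2^{\gamma\lambda(k)n}\,\mathrm{poly}$.*

**Proof.** We use the $k$ patterns as a memory holding a truth assignment of almost $\lambda(k)n$ bits. The bits are recorded by *which* patterns tolerate a given small change to a fixed tree. Claims 1–3 build this memory. Claim 4 arranges the bits so that one example can test a whole clause, while wasting little space. Claim 5 verifies the reduction.

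**Flips.** Let $w$ be a tree over $\{\mathbf a,\mathbf f\}$. To *flip* a leaf is to replace it by $\mathbf f(\mathbf a,\dots,\mathbf a)$. To flip an internal node is to replace its subtree by $\mathbf a$. For a set $U$ of nodes, $\Phi_w(U)$ is the result of flipping the topmost nodes of $U$.

**Claim 1.** Let $q$ match $\Phi_w(U)$ and $\Phi_w(U')$. If $q$ is regular, or if $U\cup U'$ consists of leaves, then $q$ matches $\Phi_w(U\cup U')$.

*Proof for Claim 1.* Consider the topmost nodes of $U\cup U'$ that lie in only one of $U$ and $U'$. The two given trees have different symbols at these nodes, and both agree with $\Phi_w(U\cup U')$ outside the subtrees rooted there. Their least general generalization $p$ (Plotkin [15]) is therefore $\Phi_w(U\cup U')$ with variables at these nodes, and $p$ is an instance of $q$.

If the nodes are leaves of $w$, substituting $\mathbf f(\mathbf a,\dots,\mathbf a)$ for every variable of $p$ gives $\Phi_w(U\cup U')$. If $q$ is regular, it matches every tree obtained from $p$ by replacing the variable occurrences independently. ◇

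**Blocks.** A *block* consists of:

- a tree $w$ over $\{\mathbf a,\mathbf f\}$, of size $s$;
- a set of $m$ *items*, each a nonempty set of nodes of $w$;
- a nonempty family $\mathcal F$ of sets of items, all of the same cardinality $h$;
- a pattern $p_F$ for each $F\in\mathcal F$.

A nonempty set $D$ of items is a *conflict* if no $p_F$ matches $\Phi_w(\bigcup D)$. We require two properties.

- **(B1)** Each $p_F$ matches $w$. For an item $e$, it matches $\Phi_w(e)$ if and only if $e\in F$.
- **(B2)** Every set of $h+1$ items includes a conflict.

For a tuple $(F_1,\dots,F_b)\in\mathcal F^b$, the *column* of an item $e$ is $H_e=\{j\in[b]\mid e\in F_j\}$. The columns depend on one another. Nevertheless, they can carry independent messages, each readable from its own column. The use of random decoding maps follows the codes for write-once memories of Rivest and Shamir [16].

**Claim 2.** For every block and every $b\ge1$, there are integers $d_e,\ell_e\ge0$ and maps $\varphi_e:2^{[b]}\to\{0,1\}^{\ell_e}$, indexed by the items, such that
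$$\sum_e d_e=bh,\qquad \ell:=\sum_e\ell_e\ \ge\ b\log|\mathcal F|-4m\log(2bm),$$
and such that, for any strings $y_e\in\{0,1\}^{\ell_e}$, some tuple in $\mathcal F^b$ has $|H_e|=d_e$ and $\varphi_e(H_e)=y_e$ for all $e$.

*Proof for Claim 2.* Number the items $1,\dots,m$. Let $(d_e)$ be the most frequent vector of column sizes. Its sum is $bh$, and at least $|\mathcal F|^b/(b+1)^m$ tuples have it. A tuple is determined by its sequence $(H_1,\dots,H_m)$. Arrange the sequences of these tuples in a trie of depth $m$.

For $e=m,m-1,\dots,1$, prune the trie as follows. Classify the nodes at depth $e-1$ by $\lfloor\log(\text{number of children})\rfloor\in\{0,\dots,b\}$. Keep only the sequences through the class $u_e$ that carries the most sequences. This loses a factor of at most $b+1$, and surviving nodes at depth $e-1$ or more keep all their children.

In the end, every node at depth $e-1$ has between $2^{u_e}$ and $2^{u_e+1}$ children. Thus
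$$\sum_e(u_e+1)\ge b\log|\mathcal F|-2m\log(b+1).$$
Setting $\ell_e=\max\{0,u_e-\lceil\log(bm)\rceil\}$ gives the stated bound on $\ell$.

When $\ell_e>0$, choose $\varphi_e$ uniformly at random. The children of a given node at depth $e-1$ miss a given value with probability at most $\exp(-2^{u_e-\ell_e})\le\exp(-bm)$. There are at most $2^{bm}$ pairs of such a node and a value. Hence some $\varphi_e$ takes every value on the children of every such node. We obtain the required tuple by descending the trie. ◇

**Claim 3.** For all large $b$ there is a block for which Claim 2 gives
$$\frac{\ell}{s+2}\ge(1-o(1))\,\lambda(b)\qquad(b\to\infty).$$
In the general case its items consist of leaves. In the regular case its patterns are regular.

*Proof for Claim 3.* In the general case, let $h=\lfloor b/\log b\rfloor$. A tree $w$ with $\lceil 2h/(r-1)\rceil$ internal nodes has at least $2h$ leaves and size $s\le h/\alpha+r+1$. Choose two disjoint sets of $h$ leaves. The items are the $m=h^2$ pairs with one leaf from each set, and $\mathcal F$ consists of the $h!$ perfect matchings. To obtain $p_F$ from $w$, put one new variable at both leaves of each pair in $F$.

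For a set $U$ of leaves, $p_F$ matches $\Phi_w(U)$ exactly when $U$ is a union of pairs in $F$. This gives (B1). Among $h+1$ items, some two share a leaf. Their union has three leaves, so they form a conflict, which gives (B2). Finally,
$$\ell\ge bh(\log h-2)-4h^2\log(2bh^2)=(1-o(1))\,bh\log b.$$

In the regular case, let $w$ be the largest complete $r$-ary tree of size $s\le\sqrt b$. The items are the $m=s$ single nodes. A regular pattern matching $w$ is determined by the set $F$ of nodes of $w$ at or below its variables; call it $p_F$. There are $G(w)\ge2^{\beta s}$ such sets. Let $\mathcal F$ consist of those with the most frequent cardinality $h$.

The pattern $p_F$ matches $\Phi_w(U)$ exactly when $U\subseteq F$. This gives (B1) and (B2). Moreover,
$$\ell\ge b\bigl(\beta s-\log(s+1)\bigr)-4s\log(2bs)=(1-o(1))\,\beta bs.$$
In both cases $s\to\infty$, and the claim follows. ◇

**Layout.** We shall divide the patterns into $T$ *types* and the tree into $R$ *regions*. Patterns of type $t$ will ignore the regions in a set $W_t$.

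**Claim 4.** For all $\Delta\ge1$ and $\gamma\in(0,1)$ there are $R$, $T$ and sets $W_1,\dots,W_T\subseteq[R]$ with the following property. Given a graph of maximum degree at most $\Delta$ on $N$ vertices, with $N$ sufficiently large, one can find in polynomial time a set $Z$ of at most $\gamma N$ vertices, and values $\tau(x)\in[T]$ and $\rho(x)\in[R]$ for $x\notin Z$, such that:

- **(L1)** $\rho(x)\notin W_{\tau(x)}$, while $\rho(y)\in W_{\tau(x)}$ for every neighbor $y\notin Z$ of $x$;
- **(L2)** each pair in $[T]\times[R]$ equals $(\tau(x),\rho(x))$ for at most $N/(RT)$ vertices $x\notin Z$.

*Proof for Claim 4.* Let $R\ge2\Delta/\gamma$ be a power of two, and let $T=R^\Delta$. Identify $[T]$ with $[R]^\Delta$, and let $W_t$ be the set of entries of $t$. Add private dummy neighbors so that each original vertex has an ordered list of exactly $\Delta$ neighbors. Choose the values of $\rho$ on all vertices uniformly and $(2\Delta+2)$-wise independently. For an original vertex $x$, let $\tau(x)$ be the list of values at its neighbors.

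The pair $(\tau(x),\rho(x))$ is uniform. The pairs of two vertices are independent unless the vertices are within distance two. Hence the number of original vertices with a given pair has mean $N/(RT)$ and variance at most $(\Delta+1)^2N$.

Put into $Z$ every $x$ with $\rho(x)\in W_{\tau(x)}$, and as few further vertices as (L2) requires. The expected size of $Z$ is at most
$$\Delta N/R+RT\bigl((\Delta+1)\sqrt N+1\bigr),$$
which is at most $\gamma N$ for large $N$. Polynomials of degree less than $2\Delta+2$ over a binary field of size $O(N)$ supply a sample space of polynomial size, which we search exhaustively. ◇

**The examples.** Fix $\Delta$ and $\gamma$, and take $R$, $T$ and the $W_t$ from Claim 4. Fix a large $k$, put $b=\lfloor k/T\rfloor$, and take the block and the maps of Claims 2 and 3. All these objects are constants of the reduction. Choose disjoint sets $K_1,\dots,K_T\subseteq[k]$ of size $b$, and identify each with $[b]$ when applying $\varphi_e$.

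Consider a CNF on $N$ variables in which each variable shares a clause with at most $\Delta$ others. Apply Claim 4 to this adjacency relation, and fix truth values for $Z$. Let $\psi$ be the remaining formula. We may assume that its clauses are nonempty and distinct, and that no clause mentions a variable twice.

Let $g=\lceil N/(RT\ell)\rceil$. Build a tree $w^*$ over $\{\mathbf a,\mathbf f\}$ containing $Rg$ disjoint copies of the block tree and, outside them, $k$ *tag leaves* numbered by $[k]$. Each region consists of $g$ copies. This can be done with $(s+2)Rg+O(1)$ nodes. From now on, an item means an item of a particular copy. A copy and its items are *visible* to $t$ if their region is not in $W_t$.

Each region offers $g\ell\ge N/(RT)$ *addresses* $(e,\iota)$, where $e$ is an item and $1\le\iota\le\ell_e$. By (L2), we can give every variable $x$ of $\psi$ an address $(e(x),\iota(x))$ in region $\rho(x)$, so that variables of the same type have different addresses. A set $A\subseteq K_{\tau(x)}$ *gives $x$ the value* found in bit $\iota(x)$ of $\varphi_{e(x)}(A)$.

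For $X\subseteq[k]$ and a union $U$ of items, write
$$\langle X;U\rangle=\Phi_{w^*}\bigl(U\cup\{\text{tag leaves }j\mid j\notin X\}\bigr).$$
Claim 1 applies in both of our cases. Thus every pattern $q$ allowed in a hypothesis satisfies:
$$\text{if $q$ matches }\langle X;U\rangle\text{ and }\langle X';U'\rangle,\text{ then it matches }\langle X\cap X';U\cup U'\rangle.\tag{$*$}$$

The set $Pos$ consists of the following trees.

- **(P1)** $\langle\{j\};\emptyset\rangle$ for each $j\in[k]$.
- **(P2)** $\langle K_t\setminus A;\,e\rangle$ for each type $t$, each item $e$ visible to $t$, and each $A\subseteq K_t$ with $|A|<d_e$.
- **(P3)** $\bigl\langle\bigcup_x(K_{\tau(x)}\setminus A_x);\ \bigcup_xe(x)\bigr\rangle$ for each clause, with $x$ ranging over its variables. There is one such tree for each choice of sets $A_x\subseteq K_{\tau(x)}$ with $|A_x|=d_{e(x)}$ that give values falsifying the clause.

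Let $u=\langle X;U\rangle$ be of kind (P2) or (P3), and suppose $X\cap K_t\ne\emptyset$. By (L1), exactly one of the items forming $U$ is visible to $t$. We call it $e_t(u)$. In (P3), the variables of the clause have distinct types, and $e_{\tau(x)}(u)=e(x)$.

The set $Neg$ consists of the following trees.

- **(N1)** $\langle\emptyset;U\rangle$ for each positive example $\langle X;U\rangle$.
- **(N2)** $\langle\{j\};\bigcup_iU_i\rangle$ for each type $t$, each $j\in K_t$, and each collection of examples $u_i=\langle X_i;U_i\rangle$ of kinds (P2) and (P3) such that $j\in X_i$ for all $i$, and the items $e_t(u_i)$ are distinct and form a conflict in one copy.

Each item is used in $O(1)$ positive examples. Hence there are $O(N)$ examples in all, and they can be computed in polynomial time. Each example flips $O(1)$ nodes, so their maximum size satisfies
$$n\le\frac{(s+2)N}{T\ell}+O(1).\tag{1}$$

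**Claim 5.** The formula $\psi$ is satisfiable if and only if some language in $\mathcal C^k$ is consistent with $Pos$ and $Neg$.

*Proof for Claim 5.* First, take a satisfying assignment. For each type $t$ and each copy visible to $t$, Claim 2 gives a tuple $(F_j)_{j\in K_t}$ whose columns $H_{t,e}$ have sizes $d_e$ and give the assigned values to the variables of type $t$ addressed in that copy.

Obtain a pattern $p_j$ from $w^*$ as follows. Replace every tag leaf other than $j$ by a new variable. If $j\in K_t$, replace each copy visible to $t$ by its pattern $p_{F_j}$, with variables renamed apart. Replace all remaining copies by new variables. Then $p_j$ matches $\langle X;U\rangle$ exactly when $j\in X$ and each inserted $p_{F_j}$ matches the corresponding subtree. In the regular case, $p_j$ is regular.

By (B1), the examples (P1) are matched. An example (P2) is matched by $p_j$ for any $j\in H_{t,e}\setminus A$. For an example (P3), take a variable $x$ whose literal in the clause is true. The sets $H_{\tau(x),e(x)}$ and $A_x$ give $x$ different values, so they are different sets of equal size. Any $j$ in the first but not the second yields a matching $p_j$.

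No $p_j$ matches an example (N1). An example (N2) with tag set $\{j\}$ could be matched only by $p_j$, and the conflict prevents this. Hence $\{p_1,\dots,p_k\}$ is consistent.

Conversely, let $Q$ be a consistent hypothesis. By $(*)$, a pattern matching two examples (P1) would match the negative example $\langle\emptyset;\emptyset\rangle$. Therefore $Q=\{q_1,\dots,q_k\}$, where $q_j$ matches $\langle\{j\};\emptyset\rangle$. By $(*)$ and (N1), if $q_j$ matches a positive example $\langle X;U\rangle$, then $j\in X$. For $e$ visible to $t$, define
$$H_{t,e}=\{j\in K_t\mid q_j\text{ matches some $u$ of kind (P2) or (P3) with }e_t(u)=e\}.$$

We have $|H_{t,e}|\ge d_e$. Otherwise $\langle K_t\setminus H_{t,e};e\rangle$ would be a positive example, and the index of a pattern matching it would lie both inside and outside $H_{t,e}$.

On the other hand, an index $j$ belongs to $H_{t,e}$ for at most $h$ items $e$ of any one copy. Otherwise these items would include a conflict by (B2), and by $(*)$ the pattern $q_j$ would match an example (N2). Summing over the items of a copy gives
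$$\sum_e|H_{t,e}|\le bh=\sum_ed_e.$$
Thus $|H_{t,e}|=d_e$ for every $e$ visible to $t$.

Assign to each variable $x$ the value given by $A_x=H_{\tau(x),e(x)}$. If a clause were false, these sets would define an example (P3). A pattern $q_j$ matching it would have $j\in K_{\tau(x)}\setminus A_x$ for some variable $x$ of the clause. But then $j\in H_{\tau(x),e(x)}=A_x$ by definition, a contradiction. So $\psi$ is satisfied. ◇

**Running time.** For part 1, suppose that for some $\varepsilon\in(0,1)$ and infinitely many $k$ there is an algorithm running in time $2^{(1-\varepsilon)\lambda(k)n}\mathrm{poly}$. Put $\gamma=\varepsilon/5$, and fix any $c$.

Given a $c$-CNF on $N$ variables, apply Theorem 5. In each resulting formula, at most $\gamma N$ variables occur in more than $cC/\gamma$ clauses. Try all values for them, retaining them as isolated variables. Every variable now shares a clause with at most $\Delta=\lceil c^2C/\gamma\rceil$ others. Apply Claim 4 and try all values for $Z$. In total we obtain at most $2^{3\gamma N}$ formulas $\psi$, each of which is decided by Claim 5.

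The number $T$ depends only on $c$ and $\gamma$, and $T\lambda(\lfloor k/T\rfloor)/\lambda(k)\to1$ as $k\to\infty$. By Claim 3 and (1), we may therefore choose one of the infinitely many $k$ so that
$$\lambda(k)\,n\le(1+\gamma)N+O(1).$$
The total time is then
$$2^{3\gamma N+(1-\varepsilon)(1+\gamma)N}\mathrm{poly}\le2^{(1-\gamma)N}\mathrm{poly}.$$
Since $\gamma$ does not depend on $c$, SETH fails.

For part 2, take $\delta\in(0,1)$ from ETH, and put $c=3$ and $\gamma=\delta/6$. Algorithms running in time $2^{\gamma\lambda(k)n}\mathrm{poly}$ for infinitely many $k$ would solve 3-SAT in time $2^{3\gamma N+\gamma(1+\gamma)N}\mathrm{poly}\le2^{5\gamma N}\mathrm{poly}$, contradicting ETH. □

**Example 1** Let $r=h=2$ and $w=\mathbf f(\mathbf f(\mathbf a,\mathbf a),\mathbf f(\mathbf a,\mathbf a))$, with leaves $1,2,3,4$ and items $\{1,3\},\{1,4\},\{2,3\},\{2,4\}$. The two perfect matchings give the patterns $\mathbf f(\mathbf f(x,y),\mathbf f(x,y))$ and $\mathbf f(\mathbf f(x,y),\mathbf f(y,x))$. If $b=2$ and every $d_e=1$, both patterns must be used, in one of two orders. The order is one bit, and it can be read from the column of $\{1,3\}$ alone. The two patterns have the same frame, so the bit is carried entirely by repeated variables.

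Already under ETH, then, $\mathcal{TPL}^k$ is strictly harder than $\mathcal{TPL}^k_{reg}$ for all large $k$. The usual connection between consistency and learning [5, 14] also gives the following.

**Corollary 7** *For every $\varepsilon>0$ and all sufficiently large $k$, the class $\mathcal C^k$ is PAC-learnable on trees of size at most $n$, with hypotheses in $\mathcal C^k$, in time $2^{(1+\varepsilon)\lambda(k)n}$ times a polynomial in $n$ and the inverse accuracy and confidence parameters. If SETH holds for randomized algorithms, $1+\varepsilon$ cannot be replaced by $1-\varepsilon$.*

**Proof.** There are $2^{O(kn\log n)}$ concepts on these trees. Hence a hypothesis consistent with a polynomial sample suffices [5], and Theorem 3 finds one.

Conversely, run a learner on the uniform distribution over $Pos\cup Neg$, with error below $1/|Pos\cup Neg|$. Stop it at its time bound and check its output. This decides consistency with one-sided error, and the proof of Theorem 6 applies. □

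The examples use only $\mathbf a$ and $\mathbf f$, while hypotheses may use all of $\Sigma$. The bounds therefore remain valid if $\Sigma$ grows with $k$ at fixed maximum arity. This includes the case $\sharp\Sigma>k$ considered by Arimura *et al.* [4].

## 4 Discussion

The construction has two further consequences. The first concerns $k$-minimal multiple generalizations, that is, hypotheses whose language is minimal in $\mathcal C^k$ among those including a given set $S$. For $\mathcal{TPL}^k$, one of them can be found in polynomial time when $\sharp\Sigma>k$ [4], while printing all of them is stated in [2] to be NP-hard. We determine how many there can be, without any complexity assumption.

**Theorem 8** *Fix $\varepsilon>0$, let $k$ be sufficiently large, and let $n$ be sufficiently large in terms of $k$ and $\varepsilon$. Over all sets $S$ of trees of size at most $n$, the maximum number of minimal languages of $\mathcal C^k$ including $S$ lies between $2^{(1-\varepsilon)\lambda(k)n}$ and $2^{(1+\varepsilon)\lambda(k)n}$. The lower bound is attained with $|S|=O_k(n)$.*

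**Proof.** Every minimal language occurs in the list of Theorem 3, which gives the upper bound. Since that list is finite, every language of $\mathcal C^k$ including $S$ includes a minimal one.

For the lower bound, use the construction of Section 3 with $T=R=1$, $W_1=\emptyset$, $b=k$, no clauses, and $g=n/(s+2)-O_k(1)$ copies. Let $S=Pos$. For each of the $2^{g\ell}$ ways $y$ to fill the addresses, the first half of the proof of Claim 5 gives a consistent hypothesis $P_y$. Take a minimal language $L$ with $S\subseteq L\subseteq L(P_y)$. It is consistent too.

By the second half of that proof and $(*)$, for each item $e$ there are at least $d_e$ indices $j$ with $\langle\{j\};e\rangle\in L$. By (B1), these trees lie in $L(P_y)$ only for the $d_e$ indices in the column of $e$. Thus $L$ determines every column of $P_y$, and hence $y$. There are consequently at least $2^{g\ell}$ minimal languages, and Claim 3 completes the proof. □

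The second consequence concerns the problem of Pitt and Valiant from which Theorem 1 was derived.

**Theorem 9** *Consistency for $k$-term DNF on $n$ variables can be decided in time $2^{kn}\,\mathrm{poly}$. Under SETH, for every $\varepsilon>0$ and all sufficiently large $k$, it cannot be decided in time $2^{(1-\varepsilon)kn}\,\mathrm{poly}$.*

**Proof.** For the upper bound, branch at most $k$ times over the $2^n$ terms satisfied by an uncovered positive example.

For the lower bound, take a block whose items are $m=\lfloor\sqrt b\rfloor$ single leaves. Let $\mathcal F$ consist of all sets of $\lfloor m/2\rfloor$ items, and let $p_F$ have distinct variables at the leaves in $F$. Then (B1) and (B2) hold, and Claim 2 gives $\ell\ge(1-o(1))bm$.

Regard each example as the truth assignment recording which of the $n=k+mRg$ tag and item leaves are flipped. Each $p_j$ becomes a term. Property $(*)$ holds for terms, because a term satisfied by two assignments is satisfied by their bitwise OR. Hence Claim 5 holds for $k$-term DNF. For large $k$ we have $kn\le(1+\gamma)N+O(1)$, and the calculation of the running time is unchanged. □

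Our lower bounds need $k$ to be large. They do not determine the optimal exponent for any particular $k$, and the case $k=2$ remains open.
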